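# The Goh condition at every instant for the Mayer problem with control constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The Goh condition is known to hold at almost every time, in the directions in which an optimal control can be varied both ways. A bang-bang control has no such directions. We consider a control-affine Mayer problem with $C^2$ vector fields, an endpoint constraint and a polytope of controls. We prove that, for some multiplier, the Goh condition holds at *every* time, on the smallest face containing the optimal control almost everywhere on a one-sided neighbourhood of that time. It therefore applies where switchings accumulate. A version of this result holds for every compact convex control set.

If the polytope is simple, then for some multiplier the Goh forms of the faces generated by the control on disjoint time intervals are summable. The bound is independent of the cost and of the endpoint constraint. This uniform bound fails for every polytope that is not simple.

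## 1. Introduction

Let $U\subset\mathbb R^m$ be nonempty, compact and convex, $K\subset\mathbb R^n$ closed, $x_0\in\mathbb R^n$, $\varphi\in C^1(\mathbb R^n)$ and $g_0,\dots,g_m\in C^2(\mathbb R^n;\mathbb R^n)$. Set $f^u:=g_0+\sum_{i=1}^m u_ig_i$. We study the problem

$$\min\{\varphi(x(1)):\ \dot x(t)=f^{u(t)}(x(t)),\ u(t)\in U \text{ a.e.},\ x(0)=x_0,\ x(1)\in K\}\tag{1}$$

over measurable controls. Let $(\bar x,\bar u)$ be a strong local minimizer. A *multiplier relative to a cone* $\mathcal N$ is a pair $(\lambda,p)\neq0$, with $\lambda\ge0$ and $p$ absolutely continuous, such that

$$-\dot p(t)=(f^{\bar u(t)})'(\bar x(t))^*p(t)\ \text{ a.e.},\qquad -p(1)\in\lambda\nabla\varphi(\bar x(1))+\mathcal N,\tag{2}$$

$$\langle p(t),f^{\bar u(t)}(\bar x(t))\rangle=\max_{u\in U}\langle p(t),f^u(\bar x(t))\rangle\quad\text{a.e.}\tag{3}$$

The Goh matrix $\Theta(t)$ has entries $\langle p(t),[g_i,g_j](\bar x(t))\rangle$, $1\le i,j\le m$. We also write

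$$\theta_t(u,v):=\langle p(t),[f^u,f^v](\bar x(t))\rangle .$$

Then

$$(v-u)^*\Theta(t)(w-u)=\theta_t(u,v)+\theta_t(v,w)+\theta_t(w,u).\tag{4}$$

So if $\theta_t$ vanishes on a face of $U$, the bilinear form $\Theta(t)$ vanishes on the subspace parallel to that face.

The classical condition of Goh [1] is $\Theta=0$ along arcs where $\bar u$ is interior to $U$. Frankowska and Tonon [2] extended it to boundary controls. For a polytope $U$ and a free endpoint, their Corollary 4.2 says that for almost every $t$ the form $\Theta(t)$ vanishes on $P_{\bar u(t)}$, the largest subspace in the tangent cone to $U$ at $\bar u(t)$.

For a bang-bang control this subspace is $\{0\}$. Moreover, a statement valid almost everywhere says nothing at an isolated accumulation point of switchings. We ask whether the Goh condition holds at every time on some larger face, determined by the behaviour of the control near that time.

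Theorem 3.1 gives a positive answer. For a polytope, let $F(I)$ be the smallest face containing $\bar u(s)$ for a.e. $s$ in the interval $I$. Then, for one multiplier and every $t$, the function $\theta_t$ vanishes on $F((t,t+\varepsilon))$ and on $F((t-\varepsilon,t))$ for small $\varepsilon$. These faces can have a larger dimension than the affine hull of the values of the control. On a cube, the switchings of $\bar u_i$ and $\bar u_j$ can accumulate at $t$ from the same side only if $\Theta_{ij}(t)=0$. For strictly convex $U$, the theorem gives a bracket criterion for the existence of one-sided limits of optimal controls.

Theorem 5.1 is quantitative. If $U$ is a simple polytope, for instance a cube, a simplex or a polygon, then for some multiplier and all disjoint open intervals $I_j$,

$$\sum_j\max\{|\theta_t(u,v)|:\ t\in\overline{I_j},\ u,v\in F(I_j)\}\le C\,|p(1)|.$$

Here $C$ depends only on $n$, $U$ and the $C^2$ size of the vector fields along $\bar x$. Theorem 6.1 shows that this property characterizes simple polytopes among all polytopes. We assume neither calmness, which is used in [2] to treat endpoint constraints, nor normality, nor any structure of $\bar u$.

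The other Goh conditions under control constraints that we know, such as those for bang-singular controls in [3] and for balanced controls in [4], also require the control to be variable both ways on a set of positive measure. Information at zeros of the switching functions and at their accumulation points is obtained in [5, 6, 7] by differentiating these functions. Relations derived in that way hold for all extremals, whereas ours does not (Example 3.3).

The closest method is that of Agrachev and Gamkrelidze [8], who used changes of time as variations and studied the resulting quadratic form by symplectic geometry. Agrachev and Beschastnyi [9] construct the associated Jacobi curves for measurable controls. Using [8], Sigalotti [10] treated driftless systems in dimension three, with controls in a square and $g_1,g_2,[g_1,g_2]$ independent. He proved that a short time-optimal bang-bang trajectory on which both controls switch has at most five arcs. Theorem 5.1 is a bound of this kind, with a non-explicit constant, in every dimension, with drift and for measurable controls.

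Section 2 fixes the notation, and Section 3 proves the pointwise condition. Section 4 contains a lemma on quadratic forms, from which Section 5 derives the uniform bound. Section 6 treats polytopes that are not simple.

## 2. Preliminaries and notations

We use $[X,Y]=Y'X-X'Y$, and $^*$ denotes transposition. A feasible pair is a *strong local minimizer* if it is optimal among the feasible trajectories in a uniform neighbourhood of $\bar x$. After a cut-off away from $\bar x$, we may assume that the $g_i$ have compact support.

### Faces and cones

Let $F_u$ be the smallest face of $U$ containing $u$. Every face is the intersection of $U$ with its affine hull, and for $v\in U$,

$$v\in F_u\iff u-h(v-u)\in U\ \text{ for some }h>0.\tag{5}$$

Put $\hat u:=(1,u)$ and $Z:=\{r\hat u: r\ge0,\ u\in U\}$. For a face $F$, put $\widehat F:=\operatorname{span}\{\hat u:u\in F\}$.

A polytope is *simple* if the edges at each vertex are linearly independent. Every set of edges at a vertex then spans a face. Two faces $F_1,F_2$ that meet have a common vertex, so in a simple polytope the smallest face $F$ containing both satisfies

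$$\widehat F=\widehat F_1+\widehat F_2.\tag{6}$$

For an open interval $I\subset[0,1]$, let $R(I)$ be the essential range of $\bar u$ on $I$, and let $F(I)$ be the smallest face containing $R(I)$.

**Definition 2.1** For $t\in[0,1)$, let $\Gamma^+(t)$ be the set of $v\in U$ such that, for every $\varepsilon>0$, the set
$$\{s\in(t,t+\varepsilon)\cap[0,1]:\ \operatorname{dist}(v,F_{\bar u(s)})<\varepsilon\}$$
has positive measure. Let $F^+(t)$ be the smallest face containing $\Gamma^+(t)$. For $t\in(0,1]$, define $\Gamma^-(t)$ and $F^-(t)$ in the same way from the left.

These sets of times are measurable by (5). The set $\Gamma^+(t)$ contains all essential cluster values of $\bar u$ from the right, so it is nonempty.

If $U$ is a polytope, $\Gamma^+(t)$ is the union of the faces that equal $F_{\bar u(s)}$ on a set of positive measure in every right neighbourhood of $t$. Hence $F^+(t)=F((t,t+\varepsilon))$ for small $\varepsilon$. Also $F_{\bar u(t)}\subset F^\pm(t)$ for a.e. $t$, and $P_{\bar u(t)}$ is the subspace parallel to $F_{\bar u(t)}$.

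A convex cone $\mathcal K$ is an *approximating cone* to $K$ at $\bar x(1)$ if there is a continuous map $\kappa$, from a neighbourhood of $0$ in $\mathcal K$ into $K$, with $\kappa(k)=\bar x(1)+k+o(|k|)$. Its negative polar is denoted by $\mathcal K^-$. The *limiting normal cone* $N_K(x)$ consists of the limits of proximal normals to $K$ at points tending to $x$. If $K$ is convex or of class $C^2$, the tangent cone is an approximating cone and its polar is $N_K$.

### Changes of time

We shall use systems

$$\dot\xi=G(\xi)z,\qquad \xi(s)\in\mathbb R^N,\quad z(s)=(z_0,z')\in\mathbb R\times\mathbb R^{m},\quad s\in[0,\ell],\tag{7}$$

with $G\in C^2$ and a fixed initial point. The first coordinate $\tau$ of $\xi$ always satisfies $\dot\tau=z_0$, $\tau(0)=0$. If $z(s)\in Z$ and $\tau(\ell)=1$, taking $\tau$ as the time variable turns $\xi$ into a solution of $\dot\xi=G(\xi)\hat u$ on $[0,1]$ with $u(t)\in U$.

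Let $E(z):=\xi(\ell)$. Fix a bounded control $\bar z$ with values in $Z$, with trajectory $\bar\xi$ and endpoint $e$. Let $\mathcal W$ be the vector space of bounded measurable $w$ such that $\bar z\pm hw\in Z$ a.e. for some $h>0$.

Let $\Psi_s$ be the flow of $\bar z$ from time $s$ to time $\ell$. For $a\in\mathbb R^{1+m}$ put

$$Y_s^a:=(\Psi_s)_*(Ga),\qquad B(s)a:=Y^a_s(e),\qquad A(s)a:=(Y_s^a)'(e).$$

Thus $A(s)a$ is a matrix, and

$$(A(s)b)B(s)a-(A(s)a)B(s)b=[Y_s^a,Y_s^b](e)=\Psi_s'(\bar\xi(s))\,[Ga,Gb](\bar\xi(s)).\tag{8}$$

**Lemma 2.2** *We have $E(\bar z+w)=e+E_1(w)+E_2(w)+o(\|w\|_{L^1}^2)$, where*

$$E_1(w)=\int_0^\ell B(s)w(s)\,ds,\qquad E_2(w)=\iint_{r<s}(A(s)w(s))\,B(r)w(r)\,dr\,ds .$$

*The maps $A$ and $B$ are bounded and Lipschitz. The constants depend only on the dimensions, $\ell$, $\|\bar z\|_\infty$ and a bound for $G,G',G''$ along $\bar\xi$.*

**Proof.** Let $\xi$ correspond to $\bar z+w$. By the variations formula [11, Ch. 2], $y(s)=\Psi_s(\xi(s))$ solves $\dot y=Y_s^{w(s)}(y)$ with $y(0)=e$, and $y(\ell)=E(\bar z+w)$. The derivatives of the fields $Y_s^a$ are jointly continuous in $(s,y)$. Hence $y(s)=e+\int_0^sBw+O(\|w\|_{L^1}^2)$, and substituting this into the equation gives the expansion.

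The maps $A$ and $B$ are polynomial in $G,G',\Psi_s',(\Psi_s')^{-1},\Psi_s''$, all evaluated at $\bar\xi(s)$. These are bounded and Lipschitz in $s$, by the first and second variational equations and Gronwall's lemma. ∎

## 3. Second order conditions at every instant

**Theorem 3.1** *Let $(\bar x,\bar u)$ be a strong local minimizer of (1), and let $\mathcal K$ be an approximating cone to $K$ at $\bar x(1)$. There is a multiplier relative to $\mathcal K^-$ such that, for every $t$ and for each of the faces $F=F^+(t)$ (if $t<1$) and $F=F^-(t)$ (if $t>0$),*

$$\langle p(t),(f^u-f^v)(\bar x(t))\rangle=0\quad\text{and}\quad\theta_t(u,v)=0\qquad\forall\,u,v\in F.\tag{9}$$

The proof inserts at time $t$ a few short arcs with values in $F$, which $\bar u$ need never approach. Their first order effect is cancelled by small variations of $\bar u$ near $t$; for a bang-bang control these shorten nearby arcs. The insertion uses the stopping of time of Dubovitskii and Milyutin [12].

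**Proof.** Use (7) with $\xi=(\tau,x)$, $G(\xi)z=(z_0,\sum_{i=0}^m z_ig_i(x))$ and $\bar z=(1,\bar u)$.

*Step 1: pulses.* Let $v\in\Gamma^+(t)$ and $\varepsilon>0$. For an integer $j$, let $S$ be the set of $s\in[t+1/j,t+\varepsilon]\cap[0,1]$ for which the compact set

$$\{v'\in U:\ |v'-v|\le\varepsilon,\ \ \bar u(s)-(v'-\bar u(s))/j\in U\}$$

is nonempty. By (5), $|S|>0$ for large $j$. Take a measurable selection $v(s)$ of these sets and put $w(s):=|S|^{-1}\mathbf 1_S(s)\hat v(s)$. We call $w$ an *$\varepsilon$-pulse at $v$*. It belongs to $\mathcal W$, because on $S$, for $0<h\le1/(j+1)$,

$$\bar z(s)-h\hat v(s)=(1-h)\Big(1,\ \bar u(s)-\tfrac h{1-h}(v(s)-\bar u(s))\Big)\in Z.$$

A pulse is supported at a positive distance from $t$, and can be placed as close to $t$ as we wish. So any finite list of points of $\Gamma^+(t)$ is represented by $\varepsilon$-pulses supported in disjoint intervals, in the order of the list.

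As $\varepsilon\to0$, we have $E_1(w)\to B(t)\hat v$. The finite-dimensional subspace $E_1(\mathcal W)$ is closed, so

$$B(t)\hat v\in E_1(\mathcal W).\tag{10}$$

The same holds for $\Gamma^-(t)$.

*Step 2: words.* For each $t$ and each side $\pm$, fix points $v_1,\dots,v_r\in\Gamma^\pm(t)$ with the same affine hull as $\Gamma^\pm(t)$. Let $u_t^\pm$ be their barycentre. The face $F_{u_t^\pm}$ contains the $v_i$, hence $\Gamma^\pm(t)$, and therefore equals $F^\pm(t)$.

A *word at $(t,\pm)$* is a finite sequence of elements of $Z$ with sum $\hat u_t^\pm$. For any finite sequence $c=(c_i)$ in $\mathbb R^{1+m}$, put

$$\mathcal A_t(c):=\tfrac12\sum_{i<k}[Y_t^{c_i},Y_t^{c_k}](e).$$

This expression is homogeneous of degree two. It changes sign when $c$ is reversed, so it vanishes on palindromes. It is additive under concatenation of two sequences whose sums are collinear.

Let $\mathcal V\subset\mathbb R^{1+n}$ consist of the following vectors:

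- (a) $B(t)\hat u$, for $t\in[0,1]$ and $u\in U$;
- (b) $E_1(w)$, for $w\in\mathcal W$;
- (c) $\mathcal A_t(c)$, for every word $c$ at some $(t,\pm)$.

*Step 3: variations.* Fix $V_1,\dots,V_d\in\mathcal V$, a bounded set of parameters $\alpha\in\mathbb R_+^d$, and $\eta>0$. For small $\delta>0$, we construct $Z$-valued controls $z_\alpha$, continuous in $\alpha$, such that

$$\|z_\alpha-\bar z\|_{L^1}=O(\delta),\qquad \Big|E(z_\alpha)-e-\delta^2\sum_j\alpha_jV_j\Big|\le\eta\delta^2.\tag{11}$$

For each $V_j$ of type (a) or (c), insert at the corresponding time $t$ a separate unit interval $J_j$ on which $\bar z=0$. At a given $t$, the intervals of left words are placed before those of right words. The endpoint $e$ is unchanged, and on $J_j$ the fields $Y_s^a$ equal the original $Y_t^a$. Elements of $\mathcal W$ are extended by zero.

For type (a), put $w_j=\hat u\mathbf 1_{J_j}$. For type (b), take $w_j\in\mathcal W$ with $E_1(w_j)=V_j$.

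For type (c), divide $J_j$ into consecutive subintervals, one for each letter $c_i$ of the word. On the $i$-th subinterval let $w_j$ be constant, with integral $c_i$. Outside $J_j$, let $w_j$ be $-1/(2r)$ times a sum of successive $\varepsilon$-pulses at

$$v_1,\dots,v_r,v_r,\dots,v_1.$$

The groups of pulses for different $j$ are placed in disjoint intervals.

Consider $w_\alpha:=\sum_{(c)}\sqrt{\alpha_j}\,w_j$. It consists of a fixed number of consecutive pieces. The $i$-th piece is a probability density times a vector within $O(\varepsilon)$ of a constant $b_i$, and it is located within $\varepsilon$ of a time $t_i$ of the original time scale. Therefore

$$E_2(w_\alpha)=\sum_{i<k}(A(t_k)b_k)B(t_i)b_i+\tfrac12\sum_i(A(t_i)b_i)B(t_i)b_i+O(\varepsilon).$$

The $b_i$ attached to a given time and side sum to zero. So the terms involving two different times cancel. By (8), the terms at a single time $t$ add up to $\mathcal A_t$ of the sequence attached to $t$, and its left and right halves contribute additively. Each half is a concatenation of scaled words and palindromes, whose sums are multiples of $\hat u_t^\pm$. Hence

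$$E_2(w_\alpha)=\sum_{(c)}\alpha_jV_j+O(\varepsilon).\tag{12}$$

For type (c), $E_1(w_j)=O(\varepsilon)$, and $E_1(w_j)\in E_1(\mathcal W)$ by (10). Fix a linear right inverse $\mathcal R$ of $E_1:\mathcal W\to E_1(\mathcal W)$, independent of $\varepsilon$, and replace $w_j$ by $w_j-\mathcal RE_1(w_j)$. Now $E_1(w_j)=0$. Formula (12) persists, because the $w_j$ are bounded in $L^1$ and the corrections are $O(\varepsilon)$.

Fix $\varepsilon$ so that the error in (12) is at most $\eta/2$, and put

$$z_\alpha:=\bar z+\delta w_\alpha+\delta^2\sum_{(a),(b)}\alpha_jw_j .$$

This control lies in $Z$ on the inserted intervals by construction. Elsewhere it lies in $Z$ for small $\delta$, by the definition of $\mathcal W$ and convexity. Lemma 2.2 gives (11).

*Step 4: separation.* Write $V=(V_\tau,V_x)$ and consider the convex cone

$$\mathcal Z:=\big\{(\langle\nabla\varphi(\bar x(1)),V_x\rangle+\beta,\ V_\tau,\ V_x-k):\ V\in\operatorname{cone}\mathcal V,\ \beta\ge0,\ k\in\mathcal K\big\}.$$

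Suppose that $\mathcal Z=\mathbb R^{2+n}$. Take a simplex $\Delta$ with $(-1,0,0)$ in its interior. Represent its vertices using finitely many $V_j\in\mathcal V$, and extend the parameters $(\alpha,\beta,k)$ affinely to $\Delta$. Write $E(z_\alpha)=(\tau_\alpha,x_\alpha)$. By (11), the continuous map

$$\delta^{-2}\big(\varphi(x_\alpha)-\varphi(\bar x(1))+\delta^2\beta,\ \ \tau_\alpha-1,\ \ x_\alpha-\kappa(\delta^2k)\big)$$

is uniformly close to the identity of $\Delta$ when $\eta$, and then $\delta$, are small. By Brouwer's theorem it takes the value $(-1,0,0)$. After the change of time we obtain a feasible trajectory, within $O(\delta)$ of $\bar x$, with a smaller cost. This is a contradiction.

Hence some $(\lambda,\lambda_0,\mu)\ne0$ is nonnegative on $\mathcal Z$. Then $\lambda\ge0$ and $\mu\in\mathcal K^-$. Let $p$ solve the adjoint equation with $-p(1)=\lambda\nabla\varphi(\bar x(1))+\mu$. The covector $(-\lambda_0,p(1))$ is nonpositive on $\mathcal V$.

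Type (a) gives $\langle p(t),f^u(\bar x(t))\rangle\le\lambda_0$ for all $t$ and $u$. Type (b), with $w=\chi\bar z$ for arbitrary bounded scalar $\chi$, gives equality a.e. for $u=\bar u(t)$. This proves (3). It also shows that $(\lambda,p)\neq0$, since otherwise $\mu=0$ and $\lambda_0=0$.

*Step 5: conclusion.* The reversal of a word is a word, so $(-\lambda_0,p(1))$ annihilates all vectors of type (c). Let $u,v\in F^\pm(t)$. By (5), applied to $(u+v)/2\in F_{u_t^\pm}$, we have $c:=\hat u_t^\pm-h\hat u-h\hat v\in Z$ for small $h>0$. Both $(c,h\hat u,h\hat v)$ and $(c,h\hat v,h\hat u)$ are words, and

$$\mathcal A_t(c,h\hat u,h\hat v)-\mathcal A_t(c,h\hat v,h\hat u)=h^2[Y_t^{\hat u},Y_t^{\hat v}](e).$$

By (8), $\theta_t(u,v)=0$.

Finally, for a.e. $s$ every point of $F_{\bar u(s)}$ is a maximizer in (3). By continuity, $\Gamma^\pm(t)$ lies in the face of maximizers at time $t$, and so does $F^\pm(t)$. This gives the first equality in (9). ∎

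Call a face $F$ *generating at $x$* if the vectors $(f^u-f^v)(x)$ and $[f^u,f^v](x)$, with $u,v\in F$, span $\mathbb R^n$.

**Corollary 3.2** *In the setting of Theorem 3.1 the following statements hold.*

*(i) Let $U=[-1,1]^m$ and $\Theta_{ij}(t)\ne0$. On each side of $t$, in a neighbourhood of $t$, one of $\bar u_i,\bar u_j$ is a.e. equal to $1$ or a.e. equal to $-1$.*

*(ii) Let $U$ be strictly convex and generating along $\bar x$, and let $-\nabla\varphi(\bar x(1))\notin\mathcal K^-$. Then $\bar u$ has essential one-sided limits at every time.*

**Proof.** If (i) fails, the $i$-th and $j$-th coordinate directions are both parallel to $F^+(t)$, or both parallel to $F^-(t)$. This contradicts (4) and (9).

In (ii), $p$ never vanishes, by (2). Two distinct cluster values on one side of $t$ would make the corresponding face equal to $U$, and then (9) would give $p(t)=0$. ∎

**Example 3.3** Condition (9) does not follow from the maximum principle. Let $U=[0,1]^2$ and $I_k=[2^{-k},2^{-k}+2^{-k^2}]$ for $k\ge2$. Let $\bar u_1$ and $\bar u_2$ be the indicator functions of the unions of the odd and of the even $I_k$, respectively. Take a smooth nondecreasing $h$, equal to $0$ on $(-\infty,3/4]$ and to $1$ on $[1,\infty)$. Define the smooth functions

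$$\alpha(t)=\sum_{k\text{ even}}|I_k|\,h(2^kt-\tfrac12),\qquad\beta(t)=\sum_{k\text{ odd}}|I_k|\,h(2^kt).$$

With time as an additional state, consider

$$\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=(x_2-\alpha(t))u_1+\beta(t)u_2,\qquad x(0)=0,$$

with a free endpoint and the cost $x_3(1)-\bar x_1(1)x_2(1)$. The adjoint state is $p=(0,\bar x_1,-1)$. The switching functions $\alpha-\bar x_2$ and $\bar x_1-\beta$ are nonpositive, and each vanishes where its control equals $1$. So (3) holds, and $P_{\bar u(t)}=\{0\}$ for every $t$. However, $F^+(0)=U$ and $\Theta_{12}\equiv1$. By Theorem 3.1, $\bar u$ is not a strong local minimizer.

## 4. A Lagrangian curve of bounded length

On $\mathbb R^N\times\mathbb R^N$ let $J(y,q)=(q,-y)$. A subspace $\Lambda$ is *Lagrangian* if $J\Lambda=\Lambda^\perp$. The next lemma is a metric form of the classical relation between the Morse and Maslov indices, cf. [8, 9]. Its proof uses the matrix Prüfer angle [13, Ch. 10].

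**Lemma 4.1** *Let $B,L$ be bounded measurable $N\times d$ matrix functions on $[0,1]$, let $X(t)a:=(B(t)a,-L(t)a)$, and let $\sigma>0$. Assume that*

$$2\int_0^1\langle Lw,y\rangle\,dt\le\sigma\int_0^1|w|^2dt\tag{13}$$

*for every $w\in L^2$ such that $y(t):=\int_0^tBw$ satisfies $y(1)=0$. Then there are Lagrangian subspaces $\Lambda(t)$ and a function $\rho\ge0$ such that the orthogonal projection $\Pi(t)$ onto $\Lambda(t)^\perp$ is absolutely continuous and*

$$\int_0^1\rho\le5N,\qquad\|\dot\Pi\|\le2\rho,\qquad\|\Pi X\|^2\le\sigma\rho\quad\text{a.e.}$$

**Proof.** The left side of (13) is the quadratic form of the symmetric operator $Tw=L^*y+B^*q$, where $q(t)=\int_t^1Lw$. Inequality (13) holds on a subspace of codimension at most $N$. So $T$ has at most $N$ eigenvalues greater than $\sigma$, counted with multiplicity.

For $\gamma\in[0,1/\sigma]$ consider the linear Hamiltonian system

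$$\dot\zeta=\gamma XX^*J\zeta,\qquad \zeta=(y,q).$$

Let $\mathsf Z=\binom{\mathsf Y}{\mathsf Q}$ be its matrix solution with $\mathsf Y(0)=0$ and $\mathsf Q(0)=I$. Its range $\Lambda_\gamma(t)$ is Lagrangian.

A solution with $y(0)=0=q(1)$ is determined by $w=\gamma X^*J\zeta$, and this $w$ satisfies $w=\gamma Tw$. Hence

$$\sum_{0\le\gamma<1/\sigma}\dim\ker\mathsf Q(1,\gamma)\le N.\tag{14}$$

Put $\mathsf M=\mathsf Q+i\mathsf Y$. Since $\mathsf Q^*\mathsf Y$ is symmetric, $\overline{\mathsf M}^{\,*}\mathsf M=\mathsf Z^*\mathsf Z$ is real and positive definite. So $\mathsf W=\mathsf M\overline{\mathsf M}^{-1}$ is unitary, and $\mathsf W+I=2\mathsf Q\overline{\mathsf M}^{-1}$.

Let $\phi(t,\gamma)$ be the continuous argument of $\det\mathsf M$ with $\phi(0,\gamma)=0$. The projection onto $\Lambda_\gamma^\perp$ is $\Pi_\gamma=J\mathsf Z(\mathsf Z^*\mathsf Z)^{-1}(J\mathsf Z)^*$. Therefore

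$$\partial_t\phi=\operatorname{Im}\operatorname{tr}(\mathsf M^{-1}\dot{\mathsf M})=\operatorname{tr}\big((\mathsf Z^*\mathsf Z)^{-1}(J\mathsf Z)^*\dot{\mathsf Z}\big)=\gamma\operatorname{tr}(X^*\Pi_\gamma X).$$

The eigenvalues of a matrix depending continuously on one real parameter can be numbered continuously [14, Theorem II.5.2]. Write those of $\mathsf W(1,\gamma)$ as $e^{i\beta_j(\gamma)}$, with $\beta_j$ continuous and $\beta_j(0)=0$. Then $\sum_j\beta_j(\gamma)=2\phi(1,\gamma)$.

Let $n_j$ be the number of $\gamma<1/\sigma$ at which $e^{i\beta_j}=-1$. Then $\beta_j(1/\sigma)\le(2n_j+1)\pi$, and $\sum_j n_j\le N$ by (14). Thus $\phi(1,1/\sigma)\le3\pi N/2\le5N$.

Take $\gamma=1/\sigma$ and $\rho=\partial_t\phi$. The first and third inequalities follow. For the second, a subspace transported by $\dot\zeta=H\zeta$ satisfies $\dot\Pi=-D-D^*$ with $D=\Pi H(I-\Pi)$. Since $J(I-\Pi)=\Pi J$, here $D=\gamma(\Pi X)(\Pi X)^*J$, whose norm is at most $\rho$. ∎

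## 5. Uniform second order conditions on simple polytopes

**Theorem 5.1** *For every $M>0$ there is a constant $C=C(n,U,M)$ with the following property. Let $(\bar x,\bar u)$ be a strong local minimizer of (1), with $g_i,g_i',g_i''$ bounded by $M$ along $\bar x$. Then there is a multiplier relative to $N_K(\bar x(1))$ such that*

$$\sum_j|\theta_{t_j}(u_j,v_j)|\le C\,|p(1)|\tag{15}$$

*for every finite family of disjoint open intervals $I_j\subset[0,1]$, all $t_j\in\overline{I_j}$ and all $u_j,v_j\in R(I_j)$.*

*If $U$ is a simple polytope, (15) holds for all $u_j,v_j\in F(I_j)$.*

We combine a penalization of the endpoint, as in [15], with the quadratic regularization of [16]. The regularized controls are continuous, so they travel from one face to another through a chain of intersecting faces. The main estimate, (19) below, controls this motion uniformly in the regularization.

**Proof.** *Step 1: approximation.* Put $y_u(t)=\int_0^tu$. Weak convergence of controls is equivalent to uniform convergence of the $y_u$, and it implies uniform convergence of the trajectories $x_u$. So for small $\eta>0$, the control $\bar u$ is optimal among feasible controls with $\|y_u-y_{\bar u}\|_\infty\le3\eta$.

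Choose a smooth $y^\eta$ with $\|y^\eta-y_{\bar u}\|_\infty\le\eta$, and define the $C^2$ function

$$\chi(t,y)=\max\{0,\ |y-y^\eta(t)|^2-\eta^2\}^3.$$

By weak compactness and lower semicontinuity, the functional

$$\varphi(x_u(1))+k\operatorname{dist}(x_u(1),K)^2+\int_0^1\Big(\chi(t,y_u(t))+\frac{|u(t)|^2}{2k}\Big)dt$$

has a minimizer among the controls with $\|y_u-y^\eta\|_\infty\le2\eta$. The minimum is at most $\varphi(\bar x(1))+O(1/k)$.

Every weak cluster point $u$ of these minimizers, as $k\to\infty$, is therefore feasible and satisfies $\varphi(x_u(1))+\int\chi\le\varphi(\bar x(1))$. Optimality of $\bar u$ forces $\|y_u-y^\eta\|_\infty\le\eta$. We can thus choose $k\ge1/\eta$ so that the minimizer satisfies $\|y_u-y^\eta\|_\infty<2\eta$, and so that $\chi$ and its first two derivatives are at most $\eta$ along $(t,y_u(t))$.

Let $\eta\to0$ along a sequence, and denote the resulting minimizers by $(x_l,u_l)$. Then $u_l\rightharpoonup\bar u$ and $x_l\to\bar x$. Let $b_l$ be a point of $K$ nearest to $x_l(1)$, and put

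$$n_l=2k_l(x_l(1)-b_l),\qquad\lambda_l=\frac1{1+|n_l|},\qquad-p_l(1)=\lambda_l\big(\nabla\varphi(x_l(1))+n_l\big).$$

Extend $p_l$ by the adjoint equation along $(x_l,u_l)$. Along a subsequence, $(\lambda_l,p_l)$ converges uniformly to a nonzero pair $(\lambda,p)$ satisfying (2) with $\mathcal N=N_K(\bar x(1))$. If $p=0$, there is nothing more to prove. Otherwise, multiply all $(\lambda_l,p_l)$ by one constant so that $|p(1)|=1$.

Now take the state $\xi=(\tau,x,y,c)\in\mathbb R^N$, $N=n+m+2$, with

$$\dot\tau=1,\qquad\dot x=f^u(x),\qquad\dot y=u,\qquad\dot c=\lambda_l\chi(\tau,y).$$

This system has the form $\dot\xi=G(\xi)\hat u$. We have $\operatorname{dist}(x,K)\le|x-b_l|$, with equality at $x_l(1)$. So $u_l$ is a strong local minimizer, with a free endpoint, of

$$\Phi(\xi(1))+\frac{\varepsilon_l}2\int_0^1|u|^2,\qquad\Phi=\lambda_l\big(\varphi(x)+k_l|x-b_l|^2\big)+c,\qquad\varepsilon_l=\frac{\lambda_l}{k_l}\to0.$$

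Let $P$ be its adjoint state, with final value $\psi=(0,p_l(1),0,-1)$. Define $\nu_l$ and $\omega^l$ by

$$\langle\nu_l(t),a'\rangle=\langle P(t),G(\xi(t))(0,a')\rangle,\qquad\omega_t^l(a,b)=\langle P(t),[Ga,Gb](\xi(t))\rangle .$$

By the maximum principle, $u_l(t)$ maximizes $\langle\nu_l(t),u\rangle-\varepsilon_l|u|^2/2$ over $U$. Thus $u_l$ is the projection of $\nu_l/\varepsilon_l$ onto $U$, and it is Lipschitz. Moreover,

$$\langle\dot\nu_l(t),a'\rangle=\omega^l_t(\hat u_l(t),(0,a')).\tag{16}$$

The derivatives of $\chi$ along the minimizers tend to zero. Hence $\nu_l\to(\langle p,g_i(\bar x)\rangle)_{i=1}^m$ and $\omega^l_t(\hat u,\hat v)\to\theta_t(u,v)$ uniformly. Passing to the limit in the integrated maximum condition gives (3). So $(\lambda,p)$ is a multiplier.

For large $l$, the quantities $|\psi|$ and $G,G',G''$ along $\xi$ are bounded in terms of $n,U,M$. From now on, $C$ denotes constants depending only on these data.

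*Step 2: the second variation.* Fix a large $l$ and omit it from the notation. Apply Section 2 with $\bar z=\hat u$, and put $L(t)a=(A(t)a)^*\psi$ and $X=(B,-L)$. By Lemma 2.2 and (8), $X$ is bounded and Lipschitz with constant $C$, and

$$\langle JX(t)a,X(t)b\rangle=\omega_t(a,b).$$

Let $\Sigma(t)$ be the orthogonal projection onto $\widehat F_{u(t)}$ if $U$ is a polytope, and onto $\mathbb R\hat u(t)$ otherwise.

Let $w=(w_0,w')\in\mathcal W$ satisfy $E_1(w)=0$. In particular $\int w_0=0$. For small $|h|$, the control $z=\hat u+hw$ gives, after the change of time, a competitor of cost

$$\Phi(E(z))+\frac\varepsilon2\int_0^1\frac{|z'|^2}{z_0}.$$

The coefficient of $h^2$ in this expression is nonnegative. Therefore

$$2\langle\psi,E_2(w)\rangle\le\varepsilon\int_0^1|w'-w_0u|^2\le C\varepsilon\int_0^1|w|^2.$$

Let $\mathcal H=\{w\in L^2:\Sigma w=w\}$. The subspace $\mathcal W\cap\mathcal H$ is dense in $\mathcal H$: restrict $w$ to the set where $|w|\le j$ and $\hat u\pm w/j\in Z$, and let $j\to\infty$. Since $E_1$ is continuous and has finite rank, the inequality extends to $\mathcal H\cap\ker E_1$. This is (13) for $B\Sigma$ and $L\Sigma$, with $\sigma=C\varepsilon$.

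Take $\Pi$ and $\rho$ from Lemma 4.1, and set

$$d(t,a)=|\Pi(t)X(t)a|,\qquad\delta(t)=\|\Pi(t)X(t)\Sigma(t)\|,\qquad\mu(I)=\int_I(1+\rho).$$

Then $\mu([0,1])\le C$ and $\delta^2\le C\varepsilon\rho$ a.e. Since $\Lambda(t)$ is Lagrangian,

$$|\omega_t(a,b)|\le C\big(d(t,a)|b|+d(t,b)|a|\big).\tag{17}$$

The bounds on $\dot\Pi$ and $\dot X$ give, for every interval $I$,

$$|d(t,a)-d(s,a)|\le C\mu(I)|a|\qquad\forall\,s,t\in\overline I.\tag{18}$$

*Step 3: essential values.* Let $S\subset I$ have positive measure, and let $a$ be the mean of $\hat u$ over $S$. By (18), for $t\in\overline I$,

$$d(t,a)\le C\mu(I)+\frac C{|S|}\int_S\delta\le C\mu(I)+\frac{C\sqrt\varepsilon}{|S|}.$$

Apply this to two such sets in each $I_j$, use (17), sum over $j$ and let $l\to\infty$. We obtain (15) when $u_j,v_j$ are means of $\bar u$ over subsets of $I_j$. Every point of $R(I_j)$ is a limit of such means, which proves the first assertion.

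*Step 4: the speed of the regularized control.* Let now $U$ be a simple polytope, not reduced to a point. For a.e. $t$, the functions $u$ and $\nu$ are differentiable at $t$, and $t$ is an accumulation point of $\{s:F_{u(s)}=F_{u(t)}\}$. On this set, $u$ stays in $F_{u(t)}$ and $\nu-\varepsilon u$ is orthogonal to $P_{u(t)}$. Hence $\dot u(t)\in P_{u(t)}$ and $\varepsilon|\dot u|^2=\langle\dot\nu,\dot u\rangle$.

Both $\hat u$ and $(0,\dot u)$ belong to $\widehat F_{u(t)}$. So (16) and (17) give $\varepsilon|\dot u|\le C\delta$. Together with $\delta^2\le C\varepsilon\rho$, this yields

$$\delta(t)\,|\dot u(t)|\le C\rho(t)\quad\text{a.e.}\tag{19}$$

*Step 5: chains of faces.* Let $r_U$ be the least distance between two disjoint faces, and let $n_U$ be the number of faces. Fix $I=I_j$ and put $T_F=\{s\in I:F_{u(s)}=F\}$. Call a face $F$ *occupied* if

$$|T_F|\ge\sqrt\varepsilon\qquad\text{or}\qquad\int_{T_F}|\dot u|\ge r_U/n_U.$$

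Occupied faces exist for large $l$. In the first case, some $s\in T_F$ has $\delta(s)\le C\varepsilon^{1/4}$. In the second case, (19) gives an $s\in T_F$ with $\delta(s)\le C\mu(I)$. By (18), every occupied face satisfies

$$d(t,a)\le C\big(\mu(I)+\varepsilon^{1/4}\big)|a|\qquad\forall\,t\in\overline I,\ a\in\widehat F.\tag{20}$$

The union of the occupied faces is connected. Otherwise they split into two nonempty families whose unions are at distance at least $r_U$. The continuous curve $u|_I$ visits both unions, so it has a subarc of length at least $r_U$ whose interior avoids them. But the total length travelled in the relative interiors of unoccupied faces is less than $r_U$, a contradiction.

Order the occupied faces so that each meets the union of the preceding ones. Let $F_l$ be the smallest face containing all of them. By (6) and induction, $\widehat F_l$ is the sum of the spaces $\widehat F$ over the occupied faces. There are only finitely many families of faces, so (20) holds on $\widehat F_l$ with a larger $C$. By (17),

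$$|\omega_t^l(\hat v,\hat v')|\le C\big(\mu_l(I)+\varepsilon_l^{1/4}\big)\qquad\forall\,t\in\overline I,\ v,v'\in F_l.\tag{21}$$

Pass to a subsequence along which $F_l$ is a fixed face, for each of the intervals $I_j$. The multiplier is unaffected. On $I$, the control $u_l$ lies in this face outside a set of measure at most $n_U\sqrt{\varepsilon_l}$. Its weak limit $\bar u$ therefore lies in it a.e. on $I$, and so $F(I)\subset F_l$.

Summing (21) over $j$ and letting $l\to\infty$ proves the second assertion. ∎

For example, let $U=[-1,1]^m$ and suppose that $|\Theta_{ij}(t)|\ge\gamma|p(1)|>0$ on $[0,1]$. By (4) and (15), there are at most $3C/\gamma$ disjoint intervals on which neither $\bar u_i$ nor $\bar u_j$ is a constant $\pm1$. The next statement does not refer to the multiplier.

**Corollary 5.2** *Let $U$ be a simple polytope, let $Q\subset\mathbb R^n$ be compact, and let $\mathcal F$ be the family of faces that are generating at every point of $Q$. There is a number $N_0$, depending only on $U$, $Q$ and the $g_i$, with the following property. If a strong local minimizer stays in $Q$ and $-\nabla\varphi(\bar x(1))\notin N_K(\bar x(1))$, then $[0,1]$ splits into at most $N_0$ intervals, on each of which $\bar u$ lies a.e. in one face that does not belong to $\mathcal F$.*

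**Proof.** By (2), $p\ne0$, and we normalize $|p(1)|=1$. Fix an open interval $I$ and $t\in I$. The affine function

$$h(u)=\max_{v\in U}\langle p(t),(f^v-f^u)(\bar x(t))\rangle$$

is nonnegative on $U$. By (3), it is at most $C|I|$ on every face that equals $F_{\bar u(s)}$ on a subset of $I$ of positive measure. The barycentre of the set of vertices of these faces is relatively interior to $F(I)$, and only finitely many such barycentres are possible. Hence $h\le C|I|$ on $F(I)$, with a larger $C$.

If $F(I)\in\mathcal F$, compactness of $Q$ gives

$$C|I|+\max_{u,v\in F(I)}|\theta_t(u,v)|\ge c,$$

where $c>0$ depends only on $U$, $Q$ and the $g_i$. By (15), the number of disjoint intervals with $F(I)\in\mathcal F$ is bounded by some $N_1$ depending on the same data.

Put $t_0=0$. While $t_j<1$, let $t_{j+1}$ be the largest $t\in(t_j,1]$ with $F((t_j,t))\notin\mathcal F$. This is well defined, because $F(I)$ does not change when $I$ is shrunk slightly. Indeed, if there were no such $t$, shrinking would produce infinitely many disjoint intervals with faces in $\mathcal F$; the same observation shows that the supremum is attained.

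Each $F((t_j,t_{j+2}))$ belongs to $\mathcal F$. So the construction stops after at most $2N_1+1$ intervals. ∎

## 6. Polytopes that are not simple

Theorem 3.1 holds for all polytopes, but the second assertion of Theorem 5.1 does not.

**Theorem 6.1** *Let $U$ be a polytope that is not simple. There are $M>0$ and a sequence of smooth problems (1), with $n=3$ and $K=\mathbb R^3$, with the following property. The $k$-th problem has a strong local minimizer along which $g_i,g_i',g_i''$ are bounded by $M$, and there are disjoint intervals $I_j$, times $t_j\in I_j$ and points $u_j,v_j\in F(I_j)$ such that, for every multiplier,*

$$\sum_j|\theta_{t_j}(u_j,v_j)|=(k+O(1))\,|p(1)|,\qquad p(1)\ne0 .$$

**Proof.** A translation of $U$ only changes $g_0$. So we may assume that $0$ is a vertex whose neighbouring vertices are linearly dependent. Take a minimal dependence relation among them and write it as

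$$\sum_{i=1}^r\alpha_ia_i=\sum_{j=1}^s\alpha'_jb_j,$$

with positive coefficients. Both sides are nonempty because $0$ is a vertex, and $s\ge2$ because $[0,b_1]$ is an edge.

By minimality, $b:=b_1$ is not in the span of the $a_i$. On the other hand, every face containing $0,a_1,\dots,a_r$ contains a small positive multiple of the common sum, and hence contains $b$. Choose linear forms $\ell_1,\ell_2$ with

$$\ell_1(a_1)=1,\qquad\ell_2(a_1)=\dots=\ell_2(a_r)=0,\qquad\ell_2(b)=1.$$

Let $n_0$ expose the vertex $0$, and let $n_i$ expose the edge $[0,a_i]$. Take smooth $1$-periodic functions $\beta_i$ with values in $[0,1]$ and disjoint supports, each equal to $1$ at exactly one point per period. Put

$$\nu=\sum_i\beta_in_i+\Big(1-\eta-\sum_i\beta_i\Big)n_0 .$$

There is $c>0$ such that, for all small $\eta>0$:

- $\langle\nu,w\rangle\le-c$ for every vertex $w\notin\{0,a_1,\dots,a_r\}$;
- $a_i$ is the only maximizer of $\langle\nu,\cdot\rangle$ on $U$ near the points where $\beta_i=1$;
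- $0$ is the only maximizer outside a set whose measure per period tends to zero with $\eta$.

We minimize $x_3(1)$ for the system

$$\dot x_1=1,\qquad\dot x_2=\ell_1(u),\qquad\dot x_3=x_2\ell_2(u)-k^{-2}\langle\nu(kx_1),u\rangle,\qquad x(0)=0 .$$

Its vector fields and their first two derivatives are bounded along all trajectories, uniformly in $k$ and $\eta$. Let $\bar u(t)$ be a measurable choice of a vertex maximizing $\langle\nu(kt),\cdot\rangle$. Choose $\eta=\eta(k)$ so small that

$$\|\bar x_2\|_\infty\max_U|\ell_2|<ck^{-2}.$$

This strict inequality also holds for all trajectories uniformly close to $\bar x$. For such a trajectory and every $u\in U$,

$$x_2\ell_2(u)-k^{-2}\langle\nu(kt),u\rangle\ \ge\ -k^{-2}\langle\nu(kt),\bar u(t)\rangle=\dot{\bar x}_3(t).$$

It suffices to check this at the vertices. At $0,a_1,\dots,a_r$ we have $\ell_2=0$. At the other vertices the left side is positive and the right side is not. So $\bar u$ is a strong local minimizer.

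Up to a positive factor, $p(1)=(0,0,-1)$ and $p_3\equiv-1$. Hence

$$\theta_t(a_1,b)=-1+k^{-1}\langle\dot\nu(kt),b-a_1\rangle .$$

On each interval $I_j=((j-1)/k,\,j/k)$, $1\le j\le k$, the control takes each of the values $0,a_1,\dots,a_r$ on a set of positive measure. So $F(I_j)$ contains $a_1$ and $b$. Taking $u_j=a_1$ and $v_j=b$ completes the proof. ∎

## 7. Conclusions and future works

For control-affine Mayer problems with a compact convex control set, the Goh condition holds at every time on the faces generated by the control from the left and from the right. It therefore constrains chattering bang-bang controls as well as singular ones. Among polytopes, the condition comes with a uniform summability bound exactly for the simple ones.

We have not treated dynamics that are nonlinear in the control, nor the best constant in (15). We also do not know whether the generalized Legendre–Clebsch inequality, the other half of Theorem 4.1 in [2], has a counterpart on $F^\pm(t)$ at every time.
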